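# Sharp Anisotropy Thresholds for the Iterative Bayesian Robbins–Monro Sequence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multi-dimensional iterative Bayesian Robbins–Monro (IBRM) sequence of Liu, Ma and Goetz is defined for general covariance matrices $C_k$, but was analysed only for $C_k=I/k^2$. We determine how far this restriction can be relaxed. We allow $k^2I\preceq C_k^{-1}\preceq Kk^2I$ and keep the other hypotheses: a symmetric Jacobian with spectrum in some $[m,M]\subset(0,\infty)$, a prior with bounded score, and independent bounded symmetric noise. In each dimension $q\ge2$, almost sure convergence holds for all such problems if and only if $K\le3+2\sqrt2$. For a given $\kappa=M/m$ and all large step constants, the mean squared error is $O(1/n)$ in every dimension if $(\kappa-1)(K-1)<2\sqrt K(\kappa+1)$. If this inequality is reversed and the dimension is high, deterministic covariances make the sequence diverge almost surely on a linear problem with non-degenerate noise. For $q\ge2$ and $\kappa\ge2$, the threshold for large step constants exceeds $3+2\sqrt2$ by an amount of exact order $(\kappa\min\{q,\kappa\})^{-1/2}$.

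## 1 Introduction

Many estimation tasks amount to solving $f(x_{\mathrm t})=y_{\mathrm t}$ from noisy values $y_n=f(x_n)+\varepsilon_n$. The Robbins–Monro sequence [1] does so through
$$x_{n+1}=x_n-s_n(y_n-y_{\mathrm t}).$$
For a strongly monotone Lipschitz function and $s_n=s/n$, its mean squared error is $O(1/n)$ once the step constant $s$ is large enough [2].

Liu, Ma and Goetz added a prior density $\pi$ for the root to this iteration [3], and later let the prior learn from the observations [4]. In $\mathbb R^q$, their iterative Bayesian Robbins–Monro sequence is
$$x_{n+1}\in\operatorname*{argmax}_x\ \pi(x)\prod_{k=1}^n\mathcal N\bigl(x\mid x_k-s(y_k-y_{\mathrm t}),\,C_k\bigr).\tag{1}$$
Their convergence and rate theorems take $C_k=I/k^2$, a choice described there as without loss of generality. A fixed shape $C_k=C/k^2$ is indeed harmless, because it cancels from the weighted mean of the Gaussian factors. We ask what happens when the shape varies with $k$, as it would if it were estimated from data. To isolate this effect, we keep $C_k^{-1}$ between $k^2I$ and $Kk^2I$.

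The sequence then has the nonsymmetric matrix gain $s(\sum_{k\le n}C_k^{-1})^{-1}C_n^{-1}$. Two classical methods apply to such gains. The pseudogradient method [5] uses the potential of $f$ as a Lyapunov function. The positive-real method for least-squares recursions [6] uses the squared error in the norm of the accumulated precision. Each requires a product of two positive definite matrices to have a positive symmetric part, a question settled by Strang [7]; see also Gustafson [8]. If the Jacobian has spectrum in $[m,M]$ and $\kappa=M/m$, the two methods give the sufficient conditions
$$K<K_*:=3+2\sqrt2\qquad\text{and, for large }s,\qquad\frac{\kappa-1}{\kappa+1}<\frac{2\sqrt K}{K+1}.\tag{2}$$
These are the best guarantees we know for (1). The recent threshold of An and Huo [9] for time-varying preconditioners concerns a different question, the central limit theorem for averaged iterates.

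It is well known that switching between stable systems can cause instability [10]. Here, however, the gain cannot be switched freely: one of its factors is the inverse of the running sum of the other. A failure of (2) therefore need not cause divergence.

We prove three results under the remaining hypotheses of [4].

1. In each dimension $q\ge2$ and for each $s>0$, convergence holds for all problems exactly when $K\le K_*$, endpoint included.
2. For given $\kappa>1$ and large $s$, the exact threshold over all dimensions is
$$K_\infty(\kappa)=\left(\frac{\kappa+1+\sqrt{2(\kappa^2+1)}}{\kappa-1}\right)^2,\quad\text{the solution of}\quad\frac{\kappa-1}{\kappa+1}=\frac{2\sqrt K}{K-1}.\tag{3}$$
It is strictly larger than both bounds in (2). At $\kappa=7$, for example, (2) reaches $K\approx5.83$, whereas $K_\infty=9$.
3. For $q\ge2$, $\kappa\ge2$ and large $s$, the threshold in dimension $q$ exceeds $K_*$ by $(\kappa\min\{q,\kappa\})^{-1/2}$, up to absolute constant factors.

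Several standard devices enter the proofs: Lyapunov functions of Lur'e type (a quadratic form plus a potential), log-determinant potentials as in [11], the joining of matrix products by connecting words [12], and a Levinson-type perturbation argument [13]. We prove the forms that we need.

Section 2 rewrites (1) as a recursion. Section 3 proves convergence and rates below the thresholds. Section 4 constructs divergent sequences above them and combines the bounds. Section 5 concludes.

## 2 Sequence development

**Notation 1.** Norms are Euclidean or operator norms. We translate so that $x_{\mathrm t}=y_{\mathrm t}=0$. The starting point $x_1$ is deterministic, $\mathcal F_n=\sigma(\varepsilon_1,\dots,\varepsilon_n)$, and ties in (1) are broken measurably. We write $\mathcal K$ for the set of symmetric matrices $R$ with $I\preceq R\preceq KI$, and put
$$\sigma=\frac{K-1}{K+1},\qquad\chi=\frac{2\sqrt K}{K+1},\qquad\tau=\frac{M-m}{M+m},\qquad\mu=m(1+\tau).$$
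Thus $\sigma^2+\chi^2=1$. The equation $\chi=\sigma$ means $K=K_*$, and $\chi=\sigma\tau$ means $K=K_\infty(\kappa)$.

**Assumption 1.** The function $f:\mathbb R^q\to\mathbb R^q$ is continuously differentiable, and $\nabla f$ is symmetric with $mI\preceq\nabla f\preceq MI$, where $0<m<M$.

**Assumption 2.** The prior $\pi$ is positive and differentiable, and $\|\nabla\log\pi\|\le J$ for some $J$.

**Assumption 3.** The $\varepsilon_n$ are independent, symmetric about zero and uniformly bounded. We call the noise *non-degenerate* if its covariance matrices are also bounded below by a fixed positive multiple of $I$.

**Assumption 4.** The matrix $R_n=C_n^{-1}/n^2$ is $\mathcal F_{n-1}$-measurable and lies in $\mathcal K$. We call $(C_n)$ a *$K$-schedule*.

**Assumptions 1–4 are in force throughout.** The setting of [4] is $K=1$.

Define
$$W_n=\sum_{k\le n}k^2,\qquad\gamma_n=\frac{n^2}{W_n}=\frac3n+O(n^{-2}),\qquad\Lambda_n=\sum_{k\le n}C_k^{-1},\qquad P_n=\frac{\Lambda_n}{W_n}\in\mathcal K.$$
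The product of the Gaussian factors in (1) has precision $\Lambda_n$ and centre
$$u_{n+1}=\Lambda_n^{-1}\sum_{k\le n}C_k^{-1}(x_k-sy_k).$$
Since $\log\pi$ is Lipschitz, a maximiser exists. As in [4], the first-order condition gives $\|x_{n+1}-u_{n+1}\|\le J/W_n$, so it suffices to study $u_n$.

Put $G_n=\Lambda_n^{-1}C_n^{-1}=\gamma_nP_n^{-1}R_n$. For $n\ge2$ we have $u_{n+1}=u_n+G_n(x_n-u_n-sy_n)$, and therefore
$$u_{n+1}=u_n-sG_n\bigl(f(u_n)+\varepsilon_n\bigr)+\zeta_n,\qquad P_n=P_{n-1}+\gamma_n(R_n-P_{n-1}).\tag{4}$$
Here $\|\zeta_n\|=O(n^{-4})$ with a deterministic constant.

## 3 The sequence below the thresholds

### 3.1 Convergence analysis

By Assumption 1, $f=\nabla g$ for a strongly convex function $g$ with $g(0)=0$.

**Notation 2.** For $x\ne0$ and $P,R\in\mathcal K$, let
$$v=f(x),\qquad p=Rv,\qquad w=P^{-1}p,\qquad B=I-(1+\sigma)P^{-1},\qquad r=\frac{\|p\|}{\|v\|}\in[1,K].$$
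Hats denote unit vectors in the same direction.

Strong convexity and smoothness give
$$m\|x\|^2\le2g,\qquad\max\{g,\,m\|x\|^2\}\le\langle x,v\rangle,\qquad2mg\le\|v\|^2\le2Mg.$$
We also have
$$\|B\|\le\sigma,\qquad\|v-\mu x\|\le\tau\|v\|,\qquad\langle\hat v,\hat p\rangle\ge\frac{r+K/r}{K+1}\ge\chi.\tag{5}$$
The first bound follows from the spectrum of $P$. For the second, write $v=\bar Ax$ with $\bar A=\int_0^1\nabla f(tx)\,dt$ and note that $\|I-\mu\bar A^{-1}\|\le\tau$. The third follows from $(R-I)(KI-R)\succeq0$.

**Definition 1.** For $\theta\in[0,1]$, $b\ge0$ and $\delta>0$, set
$$V_\theta(x,P)=(1+\sigma)g(x)+\frac{\theta\mu}2\bigl\langle x,(P-(1+\sigma)I)x\bigr\rangle,$$
$$H_+(P)=(K+\delta)I-P,\qquad H_-(P)=P-(1-\delta)I,$$
$$U(x,P)=V_\theta(x,P)\,\bigl(\det H_+(P)\det H_-(P)\bigr)^{-b}.$$
The *drift* of $U$ is $\mathcal LU=-s\langle\nabla_xU,w\rangle+D_PU[R-P]$.

Since $V_\theta\ge(1-\sigma\tau)g$, the function $U$ lies between two positive multiples of $\|x\|^2$. Direct differentiation gives
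$$\langle\nabla_xV_\theta,w\rangle=\langle v,p\rangle-\langle v-\theta\mu x,Bp\rangle\tag{6}$$
and
$$\frac{\mathcal LU}U=\frac{-s\langle\nabla_xV_\theta,w\rangle+\frac{\theta\mu}2\langle x,(R-P)x\rangle}{V_\theta}-b(\Theta-2q),\tag{7}$$
where
$$\Theta=\operatorname{tr}\bigl(H_+(P)^{-1}H_+(R)\bigr)+\operatorname{tr}\bigl(H_-(P)^{-1}H_-(R)\bigr).$$
Because $H_\pm(P)\preceq(K-1+\delta)I\preceq H_+(R)+H_-(R)$, we have $\Theta\ge q\ge1$.

**Lemma 3.1.** *Suppose that, for some $\lambda>0$, $\mathcal LU\le-\lambda U$ for all $x\neq0$ and $P,R\in\mathcal K$. Then $x_n\to0$ almost surely (a.s.). If $\lambda\ge1$, then also $\mathbb E\|x_n\|^2=O(1/n)$.*

*Proof.* Let $U_n=U(u_{n+1},P_n)$. The second derivatives of $U$ in $(x,x)$, $(x,P)$ and $(P,P)$ are $O(1)$, $O(\|x\|)$ and $O(\|x\|^2)$, respectively. Also $P_n^{-1}=P_{n-1}^{-1}+O(1/n)$. Taylor's formula and (4) give
$$\mathbb E[U_n\mid\mathcal F_{n-1}]=U_{n-1}+\gamma_n\mathcal LU+O\bigl(n^{-2}(1+\|u_n\|^2)\bigr),$$
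with the drift evaluated at $(u_n,P_{n-1},R_n)$. Hence, for some constant $c$,
$$\mathbb E[U_n\mid\mathcal F_{n-1}]\le(1+cn^{-2})U_{n-1}+cn^{-2}-\frac{3\lambda}nU_{n-1}.$$
The Robbins–Siegmund theorem [14] states that a nonnegative process obeying such an inequality, with summable error terms, converges a.s., and that the subtracted terms have an a.s. finite sum. Thus $U_n$ converges and $\sum U_n/n<\infty$, so $U_n\to0$.

If $\lambda\ge1$, then $\mathbb EU_n\le(1-2/n)\mathbb EU_{n-1}+cn^{-2}$ for large $n$. Induction gives $\mathbb EU_n=O(1/n)$. ∎

The next lemma shows that a nearly worst-case gain forces $\Theta$ to be large. By (7), the determinant factor in $U$ then decreases quickly.

**Lemma 3.2.** *Let $5\le K\le6$, and define*
$$d=\bigl(\langle\hat v,\hat p\rangle-\chi\bigr)+\bigl(\sigma-\langle\hat v,B\hat p\rangle\bigr).$$
*Then $d\ge0$, and*
$$\|B\hat p-\sigma\hat v\|^2\le2\sigma d,\qquad d+\delta\ge\frac1{42\,\Theta}.$$

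*Proof.* Both brackets are nonnegative by (5). Expanding the square and using $\|B\|\le\sigma$ gives the first inequality.

For the second, suppose first that $r>4$. Then (5) gives
$$d\ge\frac{(r-\sqrt K)^2}{r(K+1)}\ge\frac{(4-\sqrt6)^2}{28}>\frac1{42},$$
which suffices because $\Theta\ge1$.

Now let $r\le4$, and put $z_\pm=\hat v\pm\hat p$. Then $\|z_+\|^2+\|z_-\|^2=4$ and
$$\langle z_+,(\sigma I-B)z_+\rangle+\langle z_-,(\sigma I+B)z_-\rangle=4\bigl(\sigma-\langle\hat v,B\hat p\rangle\bigr)\le4d.$$
Moreover,
$$\sigma I-B=\frac2{K+1}P^{-1}(KI-P)\succeq\frac{KI-P}{21},\qquad\sigma I+B=\frac{2K}{K+1}P^{-1}(P-I)\succeq\frac{P-I}{21}.$$
Therefore $\sum_\pm\langle z_\pm,H_\pm(P)z_\pm\rangle\le84d+4\delta$. On the other hand, (5) gives
$$\sum_\pm\langle z_\pm,H_\pm(R)z_\pm\rangle\ge2(K-1)+2(K+1)\langle\hat v,\hat p\rangle-4r\ge2(K-r)\ge2.$$
Any positive definite $S,S'$ satisfy $S'\preceq\operatorname{tr}(S^{-1}S')\,S$. Hence $H_\pm(R)\preceq\Theta H_\pm(P)$, and so $2\le\Theta(84d+4\delta)$. ∎

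**Theorem 3.3.** *If $K\le3+2\sqrt2$, the IBRM sequence converges to the root a.s., in every dimension and for every $s>0$.*

*Proof.* The classes of schedules increase with $K$, so we may take $K=K_*$. Then $\chi=\sigma$. Choose $\theta=0$ and $b=sm\delta$. By (6),
$$\langle\nabla_xV_0,w\rangle=d\,\|v\|\|p\|\ge2mgd\ge mdV_0.$$
Equation (7) and Lemma 3.2 give
$$\frac{\mathcal LU}U\le sm\Bigl((2q+1)\delta-\frac1{42\Theta}-\delta\Theta\Bigr)\le sm\Bigl((2q+1)\delta-2\sqrt{\delta/42}\Bigr).$$
For small $\delta$ the right-hand side is a negative constant, and Lemma 3.1 applies. ∎

### 3.2 Convergence rate analysis

We first give a bound that holds in all dimensions.

**Theorem 3.4.** *Let $K<K_\infty(\kappa)$, that is, $\chi>\sigma\tau$. If $s\ge2K/(m(\chi-\sigma\tau))$, then in every dimension $x_n\to0$ a.s. and $\mathbb E\|x_n\|^2=O(1/n)$.*

*Proof.* Choose $\theta=1$ and $b=0$. By (5) and (6),
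$$\langle\nabla_xV_1,w\rangle\ge(\chi-\sigma\tau)\|v\|\|p\|\ge2m(\chi-\sigma\tau)g.$$
Since $\frac\mu2\|x\|^2\le2g$, both $V_1$ and $\frac\mu2\langle x,(R-P)x\rangle$ are at most $2Kg$. Hence $\mathcal LU\le-4Kg+2Kg\le-U$, and Lemma 3.1 applies. ∎

When $q$ is much smaller than $\kappa$, more anisotropy is tolerated.

**Theorem 3.5.** *If $K\le K_*+1/(40\sqrt{q\kappa})$ and $s\ge400/m$, then $x_n\to0$ a.s. and $\mathbb E\|x_n\|^2=O(1/n)$.*

*Proof.* We may assume equality in the condition on $K$. Then $K_*<K<6$ and $1/\sqrt2<\sigma<5/7$. Choose
$$\theta=\tfrac14,\qquad\delta=\sigma-\chi>0,\qquad b=576\,sM\delta^2.$$
The derivative of $\sigma-\chi$ with respect to $K$ is $(2+(K-1)/\sqrt K)/(K+1)^2$, which is below $1/10$ on $[K_*,6]$. Thus $\delta\le1/(400\sqrt{q\kappa})$.

Write $V=V_{1/4}$. By (6) and the first inequality of Lemma 3.2,
$$\frac1r\langle\nabla_xV,w\rangle\ge(d-\delta)\|v\|^2+\frac{\mu\sigma}4\langle x,v\rangle-\frac\mu4\sqrt{2\sigma d}\,\|x\|\|v\|.$$
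The subtracted term is at most
$$\frac d2\|v\|^2+\frac{\mu^2\sigma}{16}\|x\|^2\le\frac d2\|v\|^2+\frac{\mu\sigma}8\langle x,v\rangle.$$
By the second inequality of Lemma 3.2 and the arithmetic–geometric mean inequality,
$$\frac d2-\delta\ge\frac1{84\Theta}-\frac{3\delta}2\ge-48\,\delta^2\Theta.$$
Using $1\le r\le6$ and $\mu\sigma/8\ge m/12$, we obtain
$$\langle\nabla_xV,w\rangle\ge\Bigl(\frac m{12}-576\,M\delta^2\Theta\Bigr)g.$$
From $\frac\mu8\|x\|^2\le g/2$ we get $g\le V\le4g$ and $\frac\mu8\langle x,(R-P)x\rangle\le3V$. The terms containing $\Theta$ now cancel in (7), leaving
$$\frac{\mathcal LU}U\le-\frac{sm}{48}+3+1152\,sqM\delta^2\le-\frac{sm}{100}+3\le-1.$$
Lemma 3.1 completes the proof. ∎

## 4 The sequence above the thresholds

### 4.1 Divergence analysis

All our examples are linear: $f(x)=Ax$ with $A$ symmetric and $mI\preceq A\preceq MI$.

**Definition 2.** We say that *divergence occurs* for $(q,m,M,K)$ if there are such a $q\times q$ matrix $A$ and constants $\nu,s_0>0$ with the following property. For each $s\ge s_0$ there is a deterministic $K$-schedule such that, for every prior, starting point and non-degenerate noise,
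$$\|x_n\|\ge n^{\nu s}\quad\text{for all large }n,\quad\text{a.s.}$$

**Definition 3.** A *profile* is a piecewise continuous function $R:\mathbb R\to\mathcal K$ with some period $T>0$. Its mean is denoted by $\bar R$. For positive definite $P$, let $\Phi$ be the solution matrix over one period of
$$\dot z=-P^{-1}R(t)Az,\tag{8}$$
and let $\nu_A(P,R)$ be $T^{-1}$ times the logarithm of the spectral radius of $\Phi$. We call $A$ *$K$-unstable* if $\nu_A(\bar R,R)>0$ for some profile $R$.

For constant $R$, the exponent $\nu_A(P,R)$ is the largest real part of an eigenvalue of $-P^{-1}RA$. Instability persists when $K$ increases. It also persists in higher dimensions, by appending a block $mI$ to $A$ and a block $I$ to $R$.

**Lemma 4.1.** *If $A$ is $K$-unstable, divergence occurs with this $A$.*

*Proof.* Let $R$ be a profile of period $T$ with $\nu=\nu_A(\bar R,R)>0$.

*Step 1: the schedule.* Put
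$$\Lambda(t)=\int_0^tR(s\log t')\,dt',\qquad C_n^{-1}=\Lambda(W_n)-\Lambda(W_{n-1}).$$
This is a $K$-schedule with $\Lambda_n=\Lambda(W_n)$. Let $Z$ solve $Z'=-s\Lambda^{-1}\Lambda'AZ$ with $Z(1)=I$. In the variable $\vartheta=s\log t$, this equation is (8) with $P$ replaced by
$$\frac{\Lambda(t)}t=\frac{\int_0^Te^{-h/s}R(\vartheta-h)\,dh}{\int_0^Te^{-h/s}\,dh}.$$
This matrix is $T$-periodic in $\vartheta$ and tends uniformly to $\bar R$ as $s\to\infty$. Hence $Z(e^{T/s}t)=Z(t)\Phi_s$, where $\Phi_s\to\Phi$.

For all large $s$, an eigenvalue $\rho$ of $\Phi_s$ of largest modulus therefore satisfies
$$\beta:=\frac{3s}T\log|\rho|>\nu s.$$
Fix such an $s$, and a nonzero complex row vector $\ell$ with $\ell\Phi_s=\rho\ell$.

*Step 2: an adjoint solution.* Set
$$a_n=\ell Z(W_n)^{-1},\qquad F_n=Z(W_n)Z(W_{n-1})^{-1},\qquad D_n=I-sG_nA.$$
Then $a_nF_n=a_{n-1}$ and $\|a_n\|\asymp n^{-\beta}$. The interval $[W_{n-1},W_n]$ has length $n^2$, and on it $\Lambda(t)^{-1}=\Lambda_n^{-1}+O(n^{-4})$. Thus $D_n-F_n=O(n^{-2})$.

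Write $F_{N,n}=F_N\cdots F_{n+1}$, and define $D_{N,n}$ likewise. The spectral radius formula gives $\|F_{N,n}\|=O((N/n)^{\beta+1/2})$. The same bound holds for $D_{N,n}$, by the discrete Gronwall inequality applied to
$$D_{N,n}=F_{N,n}+\sum_{k=n+1}^NF_{N,k}(D_k-F_k)D_{k-1,n}.$$
Consequently,
$$a_ND_{N,n}-a_{N-1}D_{N-1,n}=a_N(D_N-F_N)D_{N-1,n}=O\bigl(n^{-\beta-1/2}N^{-3/2}\bigr).$$
The limit $b_n=\lim_Na_ND_{N,n}$ therefore exists, and
$$b_nD_n=b_{n-1},\qquad b_n=a_n+O(n^{-\beta-1}).$$

*Step 3: the noise excites the growing mode.* Let $Y_n=b_nu_{n+1}$. By (4),
$$Y_n=Y_{n-1}-sb_nG_n\varepsilon_n+b_n\zeta_n.$$
The singular values of $G_n$ are of order $1/n$, so $\|b_nG_n\|\asymp n^{-\beta-1}$ for large $n$. Thus $Y_n$ has a limit
$$Y_\infty=Y_n+S_n+O(n^{-\beta-3}),\qquad S_n=-s\sum_{k>n}b_kG_k\varepsilon_k,$$
where the error bound is deterministic.

The variable $S_n$ is symmetric and independent of $\mathcal F_n$. Since the noise is bounded and non-degenerate, $\mathbb E|S_n|^2\asymp n^{-2\beta-1}$ and $\mathbb E|S_n|^4=O(n^{-4\beta-2})$. The Paley–Zygmund inequality gives $c>0$ such that $\Pr(|S_n|\ge cn^{-\beta-1/2})\ge c$ for large $n$.

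At least one of $|Y_n\pm S_n|$ is as large as $|S_n|$. By symmetry,
$$\Pr(Y_\infty\ne0\mid\mathcal F_n)\ge c/2\quad\text{for all large }n.$$
Lévy's zero–one law now gives $Y_\infty\ne0$ a.s. Hence $\liminf n^{-\beta}\|u_n\|>0$ a.s., and the claim follows from $\beta>\nu s$. ∎

It remains to meet the constraint $P=\bar R$ in Definition 3. We use several copies of a small system. While one copy amplifies the error, the others restore their mean precision.

**Lemma 4.2.** *Let $A_0$ be symmetric positive definite and not a multiple of $I$. Let $I\prec P_0\prec KI$, let $R_0$ be a profile, and let $L\ge2$ and $1\le N\le L$ be integers. Suppose that*
$$R'=P_0+\frac{P_0-\bar R_0}{L-1}\in\mathcal K,\qquad N\nu_{A_0}(P_0,R_0)+(L-N)\,\nu_{A_0}(P_0,R')>0.\tag{9}$$
*Then the block-diagonal matrix $A$ made of $N$ copies of $A_0$ is $K$-unstable.*

*Proof.* Let $P$ consist of $N$ copies of $P_0$. A *connector* is a piecewise constant $\mathcal K$-valued function on a finite interval whose mean is $P$. Let $\mathcal A$ be the linear span of the solution matrices of (8) along connectors. It is an algebra, because connectors can be concatenated.

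We claim that $\mathcal A$ contains every matrix. The constant connector gives $e^{-tA}\in\mathcal A$ for all $t>0$. Hence $\mathcal A$ contains the spectral projections $\Pi_i$ for the distinct eigenvalues $\lambda_i$ of $A$.

For small symmetric $Z$, put $Y=P^{-1}ZA$. Using $P+Z$ and then $P-Z$, each for time $t$, gives
$$e^{-t(A-Y)}e^{-t(A+Y)}=e^{-2tA}+t^2(AY-YA)+O(t^3).$$
Since $\mathcal A$ is closed, $AY-YA\in\mathcal A$. Take $i\ne j$ and $Z=X+X^{\mathsf T}$ with $X=\Pi_iX\Pi_j$. Then
$$\Pi_i(AY-YA)\Pi_j=(\lambda_i-\lambda_j)\lambda_j\,(\Pi_iP^{-1}\Pi_i)X.$$
The matrix $\Pi_iP^{-1}\Pi_i$ is invertible on the range of $\Pi_i$, so $\mathcal A$ contains every off-diagonal block. Products of these span the diagonal blocks, because $A$ has at least two eigenvalues. This proves the claim.

Choose finitely many connectors whose solution matrices $\Psi_l$ span $\mathcal A$. By compactness of the unit spheres, there is $c>0$ such that all matrices $X,X'$ satisfy
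$$\max_l\|X\Psi_lX'\|\ge c\|X\|\|X'\|,\qquad\max_l|\operatorname{tr}(\Psi_lX)|\ge c\|X\|.\tag{10}$$

For $1\le j\le L$, let $R^{(j)}$ be the block-diagonal profile whose $i$th block is $R_0$ if $i=j$ and $R'$ otherwise. All these profiles have the period $T$ of $R_0$, and their means average to $P$. By (9), their exponents $\nu_j=\nu_A(P,R^{(j)})$ have a positive sum.

Run each $R^{(j)}$ for $n$ periods. Its solution matrix then has norm at least $e^{nT\nu_j}$. Join the $L$ runs by connectors chosen through the first inequality in (10), and append a final connector chosen through the second. The resulting function has mean exactly $P$, and its solution matrix $\Phi$ satisfies
$$|\operatorname{tr}\Phi|\ge c^L\exp\Bigl(nT\sum_j\nu_j\Bigr).$$
For large $n$ this exceeds the dimension, so $\Phi$ has an eigenvalue of modulus greater than one. The periodic extension of this function is the required profile. ∎

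### 4.2 Divergent examples

**Notation 3.** For $|\phi|<\pi/2$, let
$$S_\phi=\begin{pmatrix}\cos^2\phi&\sin\phi\cos\phi\\ \sin\phi\cos\phi&1+\sin^2\phi\end{pmatrix}.$$
This matrix has eigenvalues $1\pm\sin\phi$, and it maps $e_1$ to a positive multiple of $(\cos\phi,\sin\phi)$.

Suppose that two nonzero vectors enclose an angle $\phi$ with $\cos\phi\ge\chi$. Then some matrix in $\mathcal K$ maps the first to a positive multiple of the second: use $S_\phi/(1-\sin\phi)$ on their plane and the identity on its orthogonal complement.

**Theorem 4.3.** *If $K>K_\infty(\kappa)$, there is $q_0=q_0(K,\kappa)$ such that divergence occurs in every dimension $q\ge q_0$.*

*Proof.* We have $\sigma\tau>\chi$. Choose $\alpha,\psi\in(0,\pi/2)$ with
$$\sin\psi=\tau,\qquad\sin\alpha<\sigma,\qquad\sin\alpha\sin\psi>\chi.$$
Identify $\mathbb R^4$ with $\mathbb C^2$, using the real part of the Hermitian inner product. Hermitian matrices then act as real symmetric matrices. With $D=\operatorname{diag}(1,-i)$, put
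$$A_0=\tfrac12(M+m)S_\psi,\qquad P_0=c\,DS_\alpha D^*.$$
The eigenvalues of $A_0$ are $m$ and $M$. Since $\sin\alpha<\sigma$, we can choose $c>0$ so that $I\prec P_0\prec KI$.

The vectors $A_0e_1$ and $iP_0e_1$ have the directions $(\cos\psi,\sin\psi)$ and $(i\cos\alpha,\sin\alpha)$. The cosine of their real angle is $\sin\alpha\sin\psi>\chi$. For small $\eta>0$, it remains above $\chi$ when $iP_0e_1$ is replaced by $(i-\eta)P_0e_1$. Hence there are a real $4\times4$ matrix $R_*\in\mathcal K$ and $\omega>0$ with
$$R_*A_0e_1=\omega(i-\eta)P_0e_1.$$

Let $O_t$ be multiplication by $e^{-i\omega t}$. It is orthogonal and commutes with $A_0$ and $P_0$. The function $R_0(t)=O_tR_*O_t^{-1}$ is a profile, and $z(t)=e^{(\eta-i)\omega t}e_1$ satisfies
$$P_0\dot z=-R_0(t)A_0z.$$
Thus $\nu_{A_0}(P_0,R_0)\ge\eta\omega>0$.

Take $N=L$ so large that $R'\in\mathcal K$, which is possible because $I\prec P_0\prec KI$. Then (9) holds. Lemmas 4.2 and 4.1 give the result with $q_0=4L$. ∎

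**Theorem 4.4.** *There is an absolute constant $\Gamma$ such that divergence occurs whenever $q\ge2$, $\kappa\ge2$ and*
$$K\ge K_*+\frac{\Gamma}{\sqrt{\kappa\min\{q,\kappa\}}}.$$

*Proof.* Put $\xi=3000/\sqrt{\kappa\min\{q,\kappa\}}$.

*Case 1: $\xi\le1$.* We show that divergence occurs for $K=K_*+\xi<7$. Put $K'=K_*+\xi/2$ and $\sin\alpha=(K'-1)/(K'+1)$. Let
$$A_0=\operatorname{diag}(M,m),\qquad R_0=\frac{S_\alpha}{1-\sin\alpha}\in\mathcal K,$$
and let $P_0$ be the multiple of $S_{-\alpha}^{-1}$ with eigenvalues $\sqrt{K/K'}$ and $\sqrt{KK'}$. These eigenvalues lie in $[1+\xi/30,\,K-\xi/30]$.

The vectors $P_0^{-1}e_1$ and $R_0e_1$ have lengths at least $1/7$ and $1$. They enclose the angle $2\alpha$, and
$$\cos2\alpha=-\frac{(K'-K_*)(K'-K_*^{-1})}{(K'+1)^2}\le-\frac\xi{20}.$$
So $X=P_0^{-1}R_0$ has $X_{11}\le-\xi/140$ and $X_{22}\le7$. It follows that
$$\nu_{A_0}(P_0,R_0)\ge-\tfrac12\operatorname{tr}(XA_0)\ge\frac{\xi M}{280}-4m.$$

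Choose an integer $L\in[181/\xi,182/\xi]$. Then $\|R'-P_0\|\le6/(L-1)\le\xi/30$, so $R'\in\mathcal K$ and $\|P_0^{-1}R'-I\|\le1/2$. The matrix $P_0^{-1}R'A_0$ therefore has trace at least $M/2$ and determinant at most $9mM/4$ in modulus. One of its eigenvalues has modulus at least $M/4$, so the other has modulus at most $9m$. Hence
$$\nu_{A_0}(P_0,R')\ge-9m.$$

Take $N=\min\{\lfloor q/2\rfloor,L\}$, so that $N/L\ge\min\{q\xi/546,1\}$. The sum in (9), divided by $Lm$, is at least
$$\frac NL\cdot\frac{\xi\kappa}{280}-9\ge\frac1{280}\min\Bigl\{\frac{q\kappa\xi^2}{546},\,\kappa\xi\Bigr\}-9\ge\frac{3000}{280}-9>0.$$
Since $2N\le q$, Lemmas 4.2 and 4.1 give divergence in dimension $q$.

*Case 2: $\xi>1$.* We show that $A_0=\operatorname{diag}(2m,m)$ is $K_1$-unstable for an absolute constant $K_1>1$. With $a=(1,1)^{\mathsf T}$ and $a'=(4,3)^{\mathsf T}$, put
$$R_0=aa^{\mathsf T}+\eta I,\qquad R'=a'a'^{\mathsf T}+\eta I,\qquad P_0=\tfrac12(R_0+R').$$
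At $\eta=0$ we have $P_0^{-1}a=(-6,8)^{\mathsf T}$. Thus $-P_0^{-1}R_0A_0$ has the eigenvalue $4m$, while $-P_0^{-1}R'A_0$ has the eigenvalue $0$. By continuity, the two exponents have a positive sum for some absolute $\eta>0$.

Multiplying $R_0$, $R'$ and $P_0$ by $2/\eta$ preserves the exponents and places all three strictly between $I$ and some $K_1I$. Lemma 4.2 applies with $N=1$ and $L=2$, and Lemma 4.1 gives divergence.

The constant $\Gamma=3000K_1$ covers both cases. ∎

### 4.3 Result and discussion

**Definition 4.** Let $K_q(\kappa)$ be the supremum of all $K$ with the following property. For all sufficiently large $s$, the IBRM sequence in dimension $q$ converges to the root a.s. for every problem that satisfies Assumptions 1–4 with the given $m$, $M$ and $K$.

Multiplying $f$ and the noise by a constant has the same effect as multiplying $s$ by that constant. Hence $K_q$ depends on $m$ and $M$ only through $\kappa$.

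**Theorem 4.5.**

(a) *Fix $q\ge2$ and $s>0$. The IBRM sequence converges to the root a.s. for all $0<m<M$ and all problems satisfying Assumptions 1–4 if and only if $K\le3+2\sqrt2$.*

(b) *For every $\kappa>1$,*
$$\inf_qK_q(\kappa)=\lim_{q\to\infty}K_q(\kappa)=\left(\frac{\kappa+1+\sqrt{2(\kappa^2+1)}}{\kappa-1}\right)^2.$$

(c) *For all $q\ge2$ and $\kappa\ge2$,*
$$\frac1{40\sqrt{\kappa\min\{q,\kappa\}}}\le K_q(\kappa)-(3+2\sqrt2)\le\frac\Gamma{\sqrt{\kappa\min\{q,\kappa\}}}.$$

*Proof.* (a) Sufficiency is Theorem 3.3. If $K>K_*$, choose $\kappa$ large enough for Theorem 4.4, and rescale $f$ so that the divergent example uses the given $s$.

(b) Combine Theorems 3.4 and 4.3.

(c) The upper bound is Theorem 4.4. For $q\le\kappa$, the lower bound is Theorem 3.5. For $q>\kappa$, it follows from Theorem 3.4, because (3) gives $K_\infty(\kappa)\ge K_*\kappa^2/(\kappa-1)^2\ge K_*+11/\kappa$. ∎

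**Remark 1.** High dimension is necessary in Theorem 4.3. As $\kappa\to\infty$, the excess $K_\infty(\kappa)-K_*$ has order $1/\kappa$. By part (c), $K_q(\kappa)-K_*$ has this order only if $q$ is at least a constant multiple of $\kappa$.

**Remark 2.** A small change to (1) removes the instability. Centre the $k$th Gaussian factor at $x_k-sk^2C_k(y_k-y_{\mathrm t})$, which agrees with (1) when $C_k=I/k^2$. The gain in (4) becomes the symmetric matrix $s\gamma_nP_n^{-1}$, and the drift of $g$ is at most $-2smg/K$. The proof of Lemma 3.1 then gives a.s. convergence for every $K$ and every $s>0$.

## 5 Conclusion

Under the hypotheses of [4] on the function, prior and noise, the multi-dimensional convergence theorem extends to covariances that vary within a factor $3+2\sqrt2$, and no further. A bound on the condition number of the Jacobian enlarges this tolerance. For large step constants, we found its exact value over all dimensions and, for $\kappa\ge2$, the order of its excess over $3+2\sqrt2$ in each dimension $q\ge2$. In the divergent examples the error grows polynomially for every prior with bounded score.

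The exact value of $K_q(\kappa)$ in a fixed dimension remains open, as does the threshold for given $\kappa$ at small step constants.
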